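# Minimax regret against nonlinear recurrent predictors of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a bounded individual sequence against all recurrent predictors with a bounded hidden state in $\mathbb R^m$, $m\ge2$, a $\rho$-Lipschitz state update, and Lipschitz input and output maps. For the absolute and square losses and every $\ell_p$ norm on the state, we determine the minimax regret up to constant factors, uniformly in the horizon $T$ and in $\rho\in[1/2,2]$. At the critical value $\rho=1$, the exponent is set by the volume of the smallest caps of the unit ball. For the absolute loss, the regret has order $T^{1-1/(m+3)}$ under the Euclidean norm and $T^{1-1/(2m+2)}$ under the maximum norm. The result extends, up to a logarithmic factor, to every norm whose smallest caps follow a power law. For the square loss, the critical rate is also the minimax rate of convergence to the optimal loss over stationary ergodic processes with such a conditional mean. Finally, against nonexpansive Euclidean recursions of unrestricted dimension with affine outputs, the minimax regret has order $T\sqrt{\log\log T/\log T}$, and the regression trees of Gaillard and Baudin attain it.

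## 1 Introduction

A forecaster observes $y_1,y_2,\dots\in[0,1]$ one at a time and issues a prediction $\hat y_t\in[0,1]$ before each $y_t$. Errors are measured by a loss $\ell:[0,1]^2\to[0,1]$ that is convex and $M$-Lipschitz in its first argument. If the data come from a stationary ergodic process $(Y_t)$, the best achievable long-run average loss is [Alg94]
$$L^\star=\mathbb E\Big[\inf_{a\in[0,1]}\mathbb E\big[\ell(a,Y_0)\mid Y_{-\infty}^{-1}\big]\Big].$$

Gaillard and Baudin [GB14] reach $L^\star$ in two layers. They bound the regret against Lipschitz functions of the last $d$ observations on every sequence, and then let $d\to\infty$ by martingale convergence. The passage to the infinite past thus needs a probability model and carries no rate. We ask what can be guaranteed against predictors with infinite memory, in finite time and on every sequence.

The usual way to summarize an infinite past is to update a state. Fix a norm on $\mathbb R^m$ with unit ball $B$. A *recurrent predictor* is a triple $(F,g,s_1)$, with $F:\mathbb R^m\times[0,1]\to\mathbb R^m$ and $g:\mathbb R^m\to[0,1]$. It predicts $g(s_t)$ and then moves to $s_{t+1}=F(s_t,y_t)$. Let $\mathcal S(\rho,L)$ be the class of recurrent predictors that satisfy
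$$\|F(s,y)-F(s',y')\|\le\rho\|s-s'\|+L|y-y'|,\qquad |g(s)-g(s')|\le L\|s-s'\|,\tag{1}$$
and whose states stay in $B$ whatever the observations. The minimax regret is
$$V_T(\rho)=\inf_{\text{strategies}}\ \sup_{y_1,\dots,y_T}\Big\{\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{\mathcal S(\rho,L)}\sum_{t=1}^T\ell(g(s_t),y_t)\Big\}.$$

The case $\rho=1$ is of particular interest, since such predictors need not forget. After rescaling the state, it includes the Lipschitz autoregressions of order $m$, exponential smoothing with any discount, and tanh or clipped recurrent networks with orthogonal weights.

**Literature review.** Optimal regret against Lipschitz functions of observed covariates is obtained by chaining [RS14, GG15, LGW25]. Han, Rakhlin and Sridharan [HRS13] extend sequential covers to classes of strategies. For binary sequences, long windows asymptotically match all finite-state machines [FMG92]. Contractive recursions can be truncated to a finite window [MH19], and nonparametric rates under stochastic and stability assumptions appear in [MK16, ZSM22].

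Marginal stability has been studied mainly for linear systems [HSZ17, GLS+20], and [Agg26] gives sharp rates for a logistic model with infinite memory. Hall and Willett [HW13] incorporate given nonexpansive dynamics into mirror descent. The closest work on unknown nonlinear dynamics is [DBH25]. It treats sequences generated exactly by an autonomous nonexpansive system, with bounds that depend on a condition number of that system. To our knowledge, the order of $V_T(1)$ was not known.

**Our approach.** When $\rho=1$, errors in $F$ accumulate over time, so it seems that $F$ must be learned very accurately everywhere. We show that accuracy is needed only on a sparse set of *portals*. If the true state can be joined to the estimated state through a portal at the price of a small detour, then one update barely increases their distance. The number of portals required is governed by the caps of $B$. Conversely, a small cap lets a nonexpansive map hide many independent bits, which repeated updates amplify.

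**Contributions.** Our main result, Theorem 1, gives $V_T(\rho)$ for $m\ge2$ and all $\rho\in[1/2,2]$, including values that depend on $T$. The following special cases hold up to constant factors.

| Update | Norm | Absolute loss | Square loss |
|---|---|---|---|
| fixed $\rho<1$ | any | $T^{1-1/(m+1)}$ | $T^{1-1/(m+1)}$ |
| $\rho=1$ | $\ell_p$, $2\le p<\infty$ | $T^{1-1/(m+3)}$ | $T^{1-1/(m+2)}$ |
| $\rho=1$ | $\ell_1$, $\ell_\infty$ | $T^{1-1/(2m+2)}$ | $T^{1-2/(3m+3)}$ |
| fixed $\rho>1$ | any | $T$ | $T$ |

Theorem 2 removes the restriction on the dimension, for nonexpansive Euclidean updates and affine outputs. It shows that the strategy of [GB14] is then minimax optimal. Theorem 3 shows that, for the square loss and $\rho=1$, the route through individual sequences yields the optimal rate of convergence to $L^\star$, with no mixing assumption.

Throughout, $m\ge2$ and $L\ge1$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the normed space, $L$ and $M$. We write $[x]$ for clipping to $[0,1]$ and $[x]_r$ for clipping to $[-r,r]$. The loss is extended to real predictions by
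$$\tilde\ell(a,y)=\ell([a],y)+M|a-[a]|,$$
which is convex and $M$-Lipschitz in $a$.

## 2 The portal strategy

### 2.1 Caps and portals

For $0<\varepsilon\le1$, let
$$\omega(\varepsilon)=\min_{\|\varphi\|_*=1}\operatorname{vol}\{x\in B:\varphi(x)\ge1-\varepsilon\},$$
where $\varphi$ ranges over linear forms of dual norm one. The norm has *cap exponent* $\kappa$ if $c\varepsilon^\kappa\le\omega(\varepsilon)\le C\varepsilon^\kappa$.

Every cap contains a translate of $(\varepsilon/2)B$. At a point of $B$ of maximal Euclidean norm, the cap lies inside a Euclidean cap. Hence every norm satisfies
$$c\varepsilon^m\le\omega(\varepsilon)\le C\varepsilon^{(m+1)/2},\tag{2}$$
and $(m+1)/2\le\kappa\le m$.

A norm is *$q$-smooth* if $\|e+u\|+\|e-u\|\le2+C\|u\|^q$ for all $u$ and all unit vectors $e$. Every norm is $1$-smooth, and $\ell_p$ is $\min(p,2)$-smooth for $p<\infty$ [LT79, Section 1.e]. We set
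$$\Lambda=1\ \text{ if the norm is $q$-smooth with }\kappa=1+\frac{m-1}{q},\qquad\Lambda=\log(2T)\ \text{ otherwise.}$$

All $\ell_p$ norms have a cap exponent and satisfy $\Lambda=1$. To see this, note that $q$-smoothness implies $\omega(\varepsilon)\ge c\varepsilon^{1+(m-1)/q}$. Indeed, if $\varphi(e)=\|e\|=1$ and $u\in\ker\varphi$, then $\|e-u\|\ge1$, so $\|e+u\|\le1+C\|u\|^q$. The cap therefore contains a cylinder of height $c\varepsilon$ and radius $c\varepsilon^{1/q}$. The matching upper bounds are as follows.

- For $1\le p\le2$, the cap $\{x_1\ge1-\varepsilon\}$ gives $\kappa=1+(m-1)/p$.
- For $2\le p<\infty$, inequality (2) gives $\kappa=(m+1)/2$.
- For $p=\infty$, or any polyhedral norm, a cap at a vertex gives $\kappa=m$.

In Sections 2 and 4, the norm is assumed to have cap exponent $\kappa$.

**Lemma 1 (Portals).** *Let $1/T\le r\le1$ and $1\le n\le T$. There is a set $Z\subset3B$ with $|Z|\le C\Lambda r^{-m}n^{\kappa-1}$ such that, for all $s\in B$ and $s'\in\mathbb R^m$,*
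$$\min_{z\in Z}\big(\|s-z\|+\|z-s'\|\big)\le\max(\|s-s'\|,3r)+\frac rn .$$

The proof is in Appendix A.

### 2.2 Tracking a hidden state

A finite set $\mathcal V$ of strategies is an *$\alpha$-cover* if, for every predictor in $\mathcal S(\rho,L)$ and every sequence, some $v\in\mathcal V$ has predictions satisfying $|v_t-g(s_t)|\le\alpha$ for all $t\le T$. As in [HRS13], the choice of $v$ may depend on the sequence.

**Lemma 2 (Covers).** *Let $1/T\le r\le1$, and let $n\le T$ be a positive integer with $\rho\le1+1/n$. There is a $25Lr$-cover with*
$$\log|\mathcal V|\le C\Lambda\,r^{-(m+1)}n^\kappa+C\,T/n .$$
*If $\rho\le1-1/n$, the second term can be omitted.*

*Proof.* Let $\delta=r/n$ and take $Z$ from Lemma 1. For $z\in Z$, the map $F(z,\cdot)$ is $L$-Lipschitz, and $\|F(z,y)\|\le\|F(s_1,y)\|+2\|z-s_1\|\le9$.

Uniformly bounded $L$-Lipschitz functions on a bounded subset of $\mathbb R^k$ can be split into $\exp(O(\delta^{-k}))$ groups of uniform diameter at most $\delta$ [KT59]. We can therefore split the predictors into $\exp(C|Z|/\delta+Cr^{-m})$ groups such that, within a group, the updates differ by at most $\delta$ on $Z\times[0,1]$ and the outputs differ by at most $r$ on $B$. Fix a representative $(\tilde F,\tilde g)$ of each group.

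Let $(F,g,s_1)$ belong to the group of $(\tilde F,\tilde g)$. For $s\in B$ and any $s'$, passing through the best portal $z$ gives
$$\|F(s,y)-\tilde F(s',y)\|\le\rho\|s-z\|+\delta+\rho\|z-s'\|\le\rho\max(\|s-s'\|,3r)+3\delta.\tag{3}$$

Choose $\tilde s_1$ within $r$ of $s_1$ in a fixed $r$-net of $B$, and run $\tilde s_{t+1}=\tilde F(\tilde s_t,y_t)$. Put $\Delta_t=\max(\|s_t-\tilde s_t\|,3r)$. If $\rho\le1-1/n$, then (3) shows that $\Delta_t=3r$ for all $t$.

In general, (3) gives $\Delta_{t+1}\le(1+2/n)\Delta_t$, so the error stays below $24r$ for $n$ steps. After every $n$ steps, we add to $\tilde s_t$ a vector from a fixed $r$-net of $24rB$ that brings the error back to at most $r$. Such corrections are standard in state estimation at a finite bit rate [LM18]. The net can be taken with at most $49^m$ points, so there are at most $49^{mT/n}$ lists of corrections.

A representative, an initial point and a list of corrections together define a strategy, which predicts $\tilde g(\tilde s_t)$. With the choices above, $|\tilde g(\tilde s_t)-g(s_t)|\le24Lr+r$. Counting these strategies gives the bound. ∎

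### 2.3 The portal strategy

We combine covers at several scales by the chaining scheme of [GG15].

> **Algorithm 1: the portal strategy.**
>
> **Parameters:** $\alpha_j$-covers $\mathcal V_j$ from Lemma 2, where $\alpha_j=2^{-j}\alpha_0$ and $0\le j\le J$. For $j\ge1$, let $\mathcal D_j$ consist of the clipped differences $[v-v']_{3\alpha_j}$ with $v\in\mathcal V_j$ and $v'\in\mathcal V_{j-1}$.
>
> **For** $t=1,\dots,T$:
> 1. For each $v\in\mathcal V_0$, compute $a^v_t=v_t+\sum_{j=1}^J\sum_{u\in\mathcal D_j}p^v_{j,t}(u)\,u_t$.
> 2. Predict the exponentially weighted average, under the loss $\ell$, of the experts $[a_t^v]$.
> 3. Observe $y_t$. Update each probability vector $p^v_{j,t}$, initially uniform, by exponential weights with losses $\tilde\ell'(a^v_t,y_t)\,u_t$, where $\tilde\ell'$ is a subgradient.

**Lemma 3 (Chaining).** *With the standard learning rates, the regret of Algorithm 1 is at most*
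$$\sqrt{T\log|\mathcal V_0|}+\sum_{j=1}^J3M\alpha_j\sqrt{2T\log(|\mathcal V_j||\mathcal V_{j-1}|)}+M\alpha_JT .$$
*For the square loss, the first term can be replaced by $2\log|\mathcal V_0|$.*

*Proof.* Fix a predictor and a sequence, and let $v^j\in\mathcal V_j$ be covering strategies. On this sequence, clipping does not change $v^j-v^{j-1}$.

Exponential weights over $N$ experts with losses in $[-b,b]$ has regret at most $b\sqrt{2T\log N}$ [CBL06]. We apply this at each level and use the convexity of $\tilde\ell$. The differences telescope, so the cumulative loss of $[a_t^{v^0}]$ exceeds that of $v^J$ by at most the middle term. The last term compares $v^J$ with the predictor. The first term bounds the regret of step 2. It improves to $2\log|\mathcal V_0|$ for the square loss, which is $\frac12$-exp-concave on $[0,1]$. ∎

**Theorem 1.** *Let $m\ge2$ and $L\ge1$, and let the norm have cap exponent $\kappa$. For $\rho\in[1/2,2]$, put*
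$$\tau=\frac1{(1-\rho)_+}\in[2,\infty],\qquad\lambda=(\rho-1)_+,\qquad\beta=\frac{\kappa+1}{m+1}-\frac12>0 .$$
*Then $c\,\Psi\le V_T(\rho)\le C\Lambda\,\Psi$ for all $T\ge1$, where*
$$\Psi=\begin{cases}T^{\frac m{m+1}}\min\big(\tau,\,T^{\frac1{\kappa+1}}\big)^{\beta}+T\sqrt\lambda&\text{for the absolute loss,}\\[4pt] T^{\frac m{m+1}}\min\big(\tau,\,T^{\frac2{2\kappa+m+3}}\big)^{\beta}+T\lambda&\text{for the square loss.}\end{cases}$$
*The constants do not depend on $T$ or $\rho$, and $\Lambda=1$ for all $\ell_p$ norms. Algorithm 1 attains the upper bounds, and the first of them holds for every convex $M$-Lipschitz loss.*

At $\rho=1$, the two rates are $T^{1-1/(2\kappa+2)}$ and $T^{1-2/(2\kappa+m+3)}$. They remain valid when $|\rho-1|$ is at most $T^{-1/(\kappa+1)}$ and $T^{-2/(2\kappa+m+3)}$, respectively.

**Arbitrary norms.** The upper bound uses the geometry only through Lemma 1, which holds for every norm with $\kappa=m$ and $\Lambda=1$. The lower bound uses only $\omega(\varepsilon)\le C\varepsilon^\kappa$, which always holds with $\kappa=(m+1)/2$. So among all norms, the Euclidean norm is the easiest and polyhedral norms are the hardest.

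**Comparison with a uniform grid.** Approximating $F$ to accuracy $\delta$ everywhere would give Lemma 2 with $m+1$ in place of $\kappa$. At $\rho=1$, the resulting bound is polynomially suboptimal for every norm.

**Proofs.** Both bounds are expressed through the increasing function
$$r(n)=\big(n^{\kappa+1}/T\big)^{1/(m+1)},$$
which balances the two terms of Lemma 2: $r(n)^{-(m+1)}n^\kappa=T/n$. Let $n(r)$ be its inverse. Define $n_T$ by $r(n_T)=1$ for the absolute loss or a general loss, and by $r(n_T)^2=1/n_T$ for the square loss. These are the two powers of $T$ inside the minima of Theorem 1. With $n_*=\min(\tau,n_T)$, the first term of $\Psi$ equals $T\,r(n_*)/\sqrt{n_*}$.

*Proof (of the upper bound in Theorem 1).* For $r(1)\le r\le1$, let
$$h(r)=\begin{cases}1/n(r)&\text{if }r\le r(\tau),\\ \tau^{-1}\big(r(\tau)/r\big)^{m+1}&\text{if }r>r(\tau).\end{cases}$$
Apply Lemma 2 with $n=\lfloor\min(n(r),1/\lambda)\rfloor$ in the first case and $n=\lceil\tau\rceil$ in the second. This gives $25Lr$-covers with
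$$\log|\mathcal V|\le C\Lambda T\,(h(r)+\lambda).$$

The function $h$ is continuous and decreasing, with $h(r(1))=1$. Below $r(\tau)$, the product $r\sqrt{h(r)}$ is a power function of exponent $1-\frac{m+1}{2\kappa+2}>0$. Above $r(\tau)$, it is a power function of exponent $\frac{1-m}2<0$. Its sum over dyadic scales in an interval is therefore at most $C$ times its maximum on that interval.

Given $r_0\in[r(1),1]$, use the scales $r_j=2^{-j}r_0$ down to $r_J\in[r(1),2r(1))$. The last two terms of Lemma 3 are then at most
$$C\Lambda T\Big(\max_{r(1)\le r\le r_0}r\sqrt{h(r)}+r_0\sqrt\lambda\Big).\tag{4}$$

For a general loss, take $r_0=1$. The first term of Lemma 3 is also bounded by (4). The maximum is attained at $\min(r(\tau),1)=r(n_*)$ and equals $r(n_*)/\sqrt{n_*}$, as required.

For the square loss, let $\bar r\in[r(1),1]$ solve $h(\bar r)=\bar r^2$, and take $r_0=\max(\bar r,\sqrt\lambda)$. We have $\min(\bar r,r(\tau))=r(n_*)$, hence
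$$\bar r^2\le\max_{r(1)\le r\le\bar r}r\sqrt{h(r)}=r(n_*)/\sqrt{n_*}.$$
For $\bar r\le r\le r_0$, we have $r\sqrt{h(r)}\le r_0^2$. Moreover $r_0\sqrt\lambda\le r_0^2$ and $\log|\mathcal V_0|\le C\Lambda Tr_0^2$. Since $r_0^2\le\bar r^2+\lambda$, the bound follows. ∎

For the lower bound, we use the magnitude of $y_t-\frac12$ to control the predictor and its sign as a label. An *$(N,n,r)$-pattern* consists of $N$ consecutive blocks of time of a common length $b\le(2m+2)n$, controls $a_t\in[\frac14,\frac12]$, and numbers $\mu_t,w_t$ such that
$$|\mu_t|+|w_t|\le r/8,\qquad\sum_{t\in\text{block }j}w_t^2\ge c\,nr^2\quad\text{for each }j.$$
A class *realizes* the pattern if, for every $\xi\in\{-1,1\}^N$, it contains a predictor with the following property. On every sequence with $|y_t-\frac12|=a_t$, it predicts $\frac12+\mu_t+\xi_jw_t$ at each time $t$ of block $j$.

**Lemma 4 (Hidden bits).** *Let $0<r\le1$.*

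*(a) For all integers $n\ge2$ and $1\le N\le c\,r^{-(m+1)}n^\kappa$, the class $\mathcal S(1-1/n,1)$ realizes an $(N,n,r)$-pattern with $b\ge n$. Every block starts and ends in the state $0$, and its last control value occurs only at the ends of blocks.*

*(b) For $0<\lambda\le1$, $n=\lceil2/\lambda\rceil$ and every $N\ge1$, the class $\mathcal S(1+\lambda,1)$ realizes an $(N,n,r)$-pattern.*

The proof is in Appendix B.

*Proof (of the lower bound in Theorem 1).* For both losses, $V_T$ is nondecreasing in $T$, because a sequence can be extended by the predictions of a nearly best predictor. Also $V_1\ge1/4$. We may thus assume that $T$ exceeds any fixed constant.

Suppose the class realizes an $(N,n,r)$-pattern with $Nb\le T$. Let $y_t=\frac12+\zeta_ta_t$, where the $\zeta_t$ are independent uniform signs. Any strategy has expected absolute loss at least $a_t$ and expected square loss at least $a_t^2$ at time $t$. A prediction $\frac12+z$ with $|z|\le\frac14$ has absolute loss $a_t-\zeta_tz$ and square loss $a_t^2-2a_t\zeta_tz+z^2$.

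For the absolute loss, choose each $\xi_j$ in hindsight. Khintchine's inequality gives
$$V_T\ge\sum_{j=1}^N\mathbb E\Big|\sum_{t\in\text{block }j}\zeta_tw_t\Big|\ge cNr\sqrt n.\tag{5}$$

For the square loss, also replace $g$ by $\frac12+\alpha(g-\frac12)$, which stays in the class for $0<\alpha\le1$. The same argument gives $V_T\ge N(c\alpha r\sqrt n-\alpha^2br^2)$. If $r^2n\le1$, then $br^2\le(2m+2)r\sqrt n$, so a small constant $\alpha$ yields $V_T\ge cNr\sqrt n$ again.

Apply Lemma 4(a) with $n=\lfloor n_*\rfloor\ge2$, $r=r(n)$ and $N=\lfloor cT/n\rfloor\ge1$, for a small $c$. We have $1-1/n\le\rho$ and $r\le1$, and also $r^2n\le1$ for the square loss. Hence $V_T\ge cT\,r(n)/\sqrt n$, which has the order of the first term of $\Psi$.

If $\lambda>0$, apply Lemma 4(b) with $N=\lfloor T/((2m+2)n)\rfloor$. Taking $r=1$ for the absolute loss and $r=n^{-1/2}$ for the square loss gives $cT\sqrt\lambda$ and $cT\lambda$, provided $N\ge1$. If $N=0$, then $\lambda\le C/T$, and the second term of $\Psi$ is at most $C$ times the first. ∎

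## 3 Autoregressive framework and unrestricted dimension

We now place no bound on the dimension of the state. Let $\mathcal H(L)$ be the class of predictors $(F,g,s_1)$ such that:

- the states lie in a closed convex subset $S$ of the unit ball of some Hilbert space;
- $F:S\times[0,1]\to S$ satisfies (1) with $\rho=1$;
- $g(s)=g_0+\langle\mathbf w,s\rangle$, with $\|\mathbf w\|\le L$ and $g(S)\subset[0,1]$.

In this section, $\ell$ is also assumed to be $M$-Lipschitz in its second argument. We set $y_t=0$ for $t\le0$.

A predictor in $\mathcal H(L)$ may never forget, so it cannot be truncated. Its loss can nevertheless be matched with a finite window. The proof combines the corrected dynamics of [HW13] with averaging over window lengths, as in [SKLV18, HJW24].

**Lemma 5 (Finite windows).** *For every predictor in $\mathcal H(L)$ and $1\le d\le T$, there is a function $f:[0,1]^d\to[0,1]$, which is $2L^2\sqrt d$-Lipschitz for the Euclidean norm, such that on every sequence*
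$$\sum_{t=1}^T\ell\big(f(y_{t-d}^{t-1}),y_t\big)\le\sum_{t=1}^T\ell(g(s_t),y_t)+\frac{7MLT}{\sqrt d}.$$

*Proof.* Put $\alpha=L/\sqrt d$ and $\eta=1/(ML\sqrt d)$. Let $\ell_\alpha(a,y)$ be the mean of $\tilde\ell(\cdot,y)$ over $[a-\alpha,a+\alpha]$. It is convex in $a$ and within $M\alpha$ of $\tilde\ell$. Its derivative
$$\ell_\alpha'(a,y)=\frac{\tilde\ell(a+\alpha,y)-\tilde\ell(a-\alpha,y)}{2\alpha}$$
is bounded by $M$ and is $(M/\alpha)$-Lipschitz in each variable. With $\Pi_S$ the projection onto $S$, define
$$G(s,y)=F\big(\Pi_S(s-\eta\,\ell_\alpha'(g(s),y)\,\mathbf w),\,y\big).$$
The gradient step changes only the component along $\mathbf w$. On that component it has slope in $[0,1]$, because $\eta L^2M/\alpha=1$. Thus $G$ is nonexpansive in $s$, and it is $2L$-Lipschitz in $y$.

Let $s_t^j$ be the state obtained from $s_1$ by applying $G$ with the inputs $y_{t-j},\dots,y_{t-1}$. Set
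$$f(y_{t-d}^{t-1})=\frac1d\sum_{j=0}^{d-1}g(s_t^j).$$
This function is $2L^2$-Lipschitz in each coordinate, hence $2L^2\sqrt d$-Lipschitz.

Since $F$ and $\Pi_S$ are nonexpansive and $\ell_\alpha$ is convex,
$$\|s_{t+1}^{j+1}-s_{t+1}\|^2\le\|s_t^j-s_t\|^2-2\eta\big(\ell_\alpha(g(s_t^j),y_t)-\ell_\alpha(g(s_t),y_t)\big)+\frac1d.$$
Let $\Phi_t=\sum_{j<d}\|s_t^j-s_t\|^2\in[0,4d]$. Summed over $j<d$, the left side is at least $\Phi_{t+1}-4$. Jensen's inequality then gives
$$2\eta d\,\big(\ell_\alpha(f(y_{t-d}^{t-1}),y_t)-\ell_\alpha(g(s_t),y_t)\big)\le\Phi_t-\Phi_{t+1}+5 .$$
After summing over $t$ and returning to $\ell$, the excess loss is at most $(4d+5T)/(2\eta d)+2M\alpha T\le7MLT/\sqrt d$. ∎

We call *nested EG* the aggregate of regression trees in Algorithm 4 of [GB14], run with starting times $t_d=d+1$. By Theorem 2 of that paper, for all $d<T$ and $K>0$, its regret against $K$-Lipschitz functions of $y_{t-d}^{t-1}$ is at most
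$$C\big(d+\sqrt T\log(2T)+(1+K)\sqrt d\;T^{1-1/(d+2)}\big).\tag{6}$$

**Theorem 2.** *Let $\ell$ be convex in its first argument and $M$-Lipschitz in each argument. For all large $T$, the regret of nested EG against $\mathcal H(L)$ is at most*
$$C\,T\sqrt{\frac{\log\log T}{\log T}}$$
*on every sequence, where $C$ depends only on $L$ and $M$. For the absolute and square losses, every strategy has worst-case regret at least an absolute constant times $T\sqrt{\log\log T/\log T}$.*

*Proof.* By Lemma 5 and (6), the regret is at most
$$C\big(T/\sqrt d+d\,T^{1-1/(d+2)}+\sqrt T\log(2T)\big).$$
Take $d+2=\lfloor\log T/(2\log\log T)\rfloor$. Then $T^{-1/(d+2)}\le(\log T)^{-2}$, and the first term dominates. The lower bound is proved in Appendix C. ∎

## 4 Convergence to $L^\star$

### From individual sequences to ergodic processes

We return to the setting of Section 2, with the square loss. Let $\mathcal P$ be the set of stationary ergodic processes with values in $[0,1]$ such that
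$$\mathbb E[Y_t\mid Y_{-\infty}^{t-1}]=g(S_t),\qquad S_{t+1}=F(S_t,Y_t)\qquad(t\ge1).$$
Here $F$ and $g$ are deterministic and unknown, $S_1$ is random, and $(F,g,S_1)\in\mathcal S(1,L)$ almost surely. The next theorem shows that stationarity and a correct model do not improve the exponent obtained for individual sequences.

**Theorem 3.** *Let $m\ge2$ and $L\ge1$, and let the norm have cap exponent $\kappa$. For all $T\ge1$,*
$$c\,T^{-\frac2{2\kappa+m+3}}\le\inf_{\text{strategies}}\ \sup_{\mathcal P}\Big\{\mathbb E\Big[\frac1T\sum_{t=1}^T(\hat Y_t-Y_t)^2\Big]-L^\star\Big\}\le C\Lambda\,T^{-\frac2{2\kappa+m+3}}.$$
*In particular, the minimax rate is $T^{-1/(m+2)}$ for the Euclidean norm.*

*Proof.* The regret bound of Theorem 1 holds on every path, and $\mathbb E(g(S_t)-Y_t)^2=L^\star$. Taking expectations gives the upper bound.

For the lower bound, the two constant processes $0$ and $1$ handle bounded $T$, so let $T$ be large. Take $n=\lfloor n_T\rfloor$ and $r=c_1r(n)$, where $c_1$ is a small constant. Then $r^2\ge c/n_T$ and $r^2n\le c_1^2$. For $c_1$ small enough, Lemma 4(a) applies with $N=\lceil T/n\rceil$. Extend its pattern periodically, with period $Nb\ge T$.

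Fix $\xi\in\{-1,1\}^N$ and draw a phase $\Theta$ uniformly modulo $Nb$. Given $\Theta$, let the $Y_t$ be independent, with values $\frac12\pm a_{t+\Theta}$ and mean
$$\tfrac12+\mu_{t+\Theta}+\xi_jw_{t+\Theta},$$
where $j$ is the block containing $t+\Theta$. Both probabilities lie in $[\frac14,\frac34]$.

This process is a factor of the product of a cyclic rotation and an i.i.d. process, so it is stationary and ergodic. The displayed mean equals $g(S_t)$, where $S_t$ is the state of the predictor associated with $\xi$. That state is determined by the observations since the last end of a block, and ends of blocks can be recognized from the observations. Hence $g(S_t)$ is also the conditional mean given the past alone, and the process belongs to $\mathcal P$. The excess loss at time $t$ is $\mathbb E(\hat Y_t-g(S_t))^2$.

Now draw $\xi$ uniformly. Condition on $\Theta$ and on all signs except the sign $\xi_j$ used at time $t$. Since $T\le Nb$, the two possible laws $P_\pm$ of $Y_1^{t-1}$ are product measures that differ in at most $b$ coordinates. Each coordinate contributes at most $2r^2$ to their Kullback–Leibler divergence. For small $c_1$, the total is at most $1/2$, so Pinsker's inequality gives $\int\min(dP_+,dP_-)\ge\frac12$.

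As $(z-w)^2+(z+w)^2\ge2w^2$ for all $z$, the conditional excess loss is at least $w_{t+\Theta}^2/2$. Its average over $\Theta$ is at least $cnr^2/b\ge c/n_T$. Averaging over $t$ shows that some $\xi$ attains the lower bound. ∎

**Generic loss function.** Suppose that the optimal prediction given the infinite past is computed by a predictor in $\mathcal S(1,L)$, for some convex $M$-Lipschitz loss. The same argument bounds the expected excess over $L^\star$ by $C\Lambda\,T^{-1/(2\kappa+2)}$. We do not claim a matching lower bound for ergodic processes in that case.

**Computational efficiency.** Algorithm 1 is tuned to $T$ and to the class, and its covers have size exponential in a power of $T$. Theorems 1 and 3 thus describe statistical limits and do not provide an efficient algorithm. Nested EG runs in polynomial time and needs no knowledge of $T$, $L$ or the dimension.

# Additional material

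## A Proof of Lemma 1

Let $\varepsilon=1/n$. For a unit vector $e$, consider the convex set
$$\Gamma_e=\{z:\|z\|+\|e-z\|\le1+\varepsilon\}.$$
It suffices to find a set $Z$ that meets $s+r\Gamma_e\subset3B$ for all $s\in B$ and all unit $e$. Indeed, write $s'=s+\|s-s'\|e$ and take $z\in Z\cap(s+r\Gamma_e)$. If $\|s-s'\|\ge r$, the triangle inequality through $s+re$ gives the claim. Otherwise $s'$ lies between $s$ and $s+re$. Then both $\|s-z\|$ and $\|z-s'\|$ are at most $r+r/n$, and their sum is at most $3r+r/n$.

**Step 1: $q$-smooth norms.** We place portals on the walls of a grid, as in [Aro98]. For a small constant $c$, the middle half of the segment $[s,s+re]$ meets
$$\{x\in2B:\ x_i\in cr\mathbb Z\text{ for some }i\}.$$
This set has an $\eta$-net $Z$ with at most $Cr^{-1}\eta^{-(m-1)}$ points, for any $\eta\le1$. Let $x$ be a meeting point, and choose $z=x+u\in Z$ with $\|u\|\le\eta$. Then
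$$\|s-z\|+\|z-s-re\|\le\frac r2+\Big\|\frac r4e+u\Big\|+\Big\|\frac r4e-u\Big\|\le r+Cr(\eta/r)^q .$$
The choice $\eta=c'rn^{-1/q}$ makes the last term at most $r/n$ and gives $|Z|\le Cr^{-m}n^{(m-1)/q}$. This proves the case $\Lambda=1$.

**Step 2: general norms.** We first show that
$$\operatorname{vol}\Gamma_e\ge c\,\omega(\varepsilon/2)/\varepsilon.\tag{7}$$
This rests on the classical comparison between caps and Macbeath regions (see [BL88]), for which we include a short argument.

Let $x=(1-\varepsilon/2)e$, $D=B-x$ and $Q=D\cap(-D)$. Let $\psi$ be the centroid of the polar body $D^\circ$. Minkowski's centroid inequality states that $\psi-D^\circ\subset m(D^\circ-\psi)$. So each $\chi\in D^\circ$ satisfies $-\chi=m\chi'-(m+1)\psi$ for some $\chi'\in D^\circ$. If $z\in D$ and $\psi(z)\ge0$, then $\chi(-z)\le m$ for all $\chi\in D^\circ$, which means $-z\in mD$. Therefore
$$D\cap\{\psi\ge0\}\subset mQ .$$
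Since $\|x\|=1-\varepsilon/2$, the left side contains a translate of a cap of $B$ of width $\varepsilon/2$. Hence $\operatorname{vol}Q\ge m^{-m}\omega(\varepsilon/2)$.

The convex set $\Gamma'=\{u:\|x+u\|+\|x-u\|\le2\}$ contains $Q$ and $[-x,x]$. It thus contains $(Q+te)/2$ for all $|t|\le\frac12$. If $\|\varphi\|_*=\varphi(e)=1$, then $|\varphi|\le\varepsilon/2$ on $Q$. The translates with $t\in\varepsilon\mathbb Z$ therefore have disjoint interiors, and there are at least $1/(2\varepsilon)$ of them. Finally, $u\mapsto(x+u)/(2-\varepsilon)$ maps $\Gamma'$ into $\Gamma_e$. This proves (7).

By John's theorem, each set $s+r\Gamma_e$ contains an ellipsoid of volume at least $cr^mn^{1-\kappa}$. Ellipsoids have finite VC dimension. By the $\varepsilon$-net theorem [HW87], all ellipsoids in $3B$ of relative volume at least $\nu$ are met by a set of $C\nu^{-1}\log(2/\nu)$ points. Since $r\ge1/T$ and $n\le T$, this gives $|Z|\le Cr^{-m}n^{\kappa-1}\log(2T)$. ∎

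## B Proof of Lemma 4

Our updates depend on $y$ only through $a=\max(\frac14,|y-\frac12|)$, a $1$-Lipschitz function of $y$. It suffices to build, for some constant $L_0\ge1$, an update that preserves $B$ and is $L_0$-Lipschitz in $a$, together with a $(1/L_0)$-Lipschitz output. Dividing all states by $L_0$ then gives $L=1$, without changing $\rho$ or the predictions.

### Part (a)

Put $\varepsilon=1/n$, $\delta=r/n$ and $\gamma=1-1/n$. Let $\varphi$ attain $\omega(\varepsilon)$, and choose $e$ with $\|e\|=\varphi(e)=1$. Let $c_0\le\frac14$ be a small constant, fixed in Step 3.

**Step 1: addresses.** Let $K=\{u\in\ker\varphi:\|e+u\|\le1+\varepsilon\}$. The cone with apex $e$ and base $(e+K)/(1+\varepsilon)$ lies in the cap and has height at least $c\varepsilon$. Hence
$$\operatorname{vol}_{m-1}K\le C\omega(\varepsilon)/\varepsilon\le Cn^{1-\kappa}.$$

Take a maximal set $U_0\subset\frac{c_0}2B\cap\ker\varphi$ such that $u-u'\notin rK$ for all distinct $u,u'\in U_0$. The sets $u+r(K\cup-K)$, for $u\in U_0$, cover $\frac{c_0}2B\cap\ker\varphi$. So $|U_0|\ge cr^{1-m}n^{\kappa-1}$, and the set
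$$U=\{u+te:\ u\in U_0,\ t\in2r\mathbb Z,\ |t|\le c_0/2\}\subset c_0B$$
has at least $cr^{-m}n^{\kappa-1}$ points.

For distinct $u,u'\in U$ and $|v|,|v'|\le r/4$, we claim that
$$\|(u+ve)-(u'+v'e)\|\ge|v-v'|+\delta.\tag{8}$$
If $\varphi(u)\ne\varphi(u')$, the left side is at least $3r/2$, which suffices. Otherwise, assume $v\ge v'$. The function $t\mapsto\|te+u-u'\|-t$ is nonincreasing, and it exceeds $r\varepsilon=\delta$ at $t=r$ because $u-u'\notin rK$. Evaluating it at $t=v-v'$ gives (8).

The set $U\times(\delta\mathbb Z\cap[0,1])$ has at least $cr^{-(m+1)}n^\kappa$ elements. Choose $N$ distinct ones, $(u_j,x_j)$, and prescribe
$$W_\xi(u_j+ve,\,x_j)=v+\xi_j\delta/2\qquad(|v|\le r/4).$$
By (8) and the spacing of the $x_j$, these values are $1$-Lipschitz for the metric $\|s-s'\|+|x-x'|$. McShane's extension, followed by clipping, gives a $1$-Lipschitz function $W_\xi:\mathbb R^m\times[0,1]\to[-\frac12,\frac12]$.

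**Step 2: the update.** Let $e_1,\dots,e_{m-1}$ be a Euclidean-orthogonal basis of $\ker\varphi$ with $\|e_i\|=1$, and let $e_m=e$. We use an update of the form
$$F(s,a)=\frac\gamma2\big(s+W(s,a)\,e\big)+\psi(a).$$
It implements $m+2$ operations, each with a parameter $x\in[0,1]$.

| Operation | $W$ | $\psi$ |
|---|---|---|
| load $i$, for $1\le i\le m$ | $[\varphi(s)]_{1/2}$ | $\frac12(x-\frac12)e_i$ |
| read | $W_\xi(s,x)$ | $0$ |
| reset | $-[\varphi(s)]_{1/2}$ | $0$ |

Cut $[\frac14,\frac12]$ into $2m+3$ equal intervals. Assign the operations to the odd-numbered intervals, on each of which $x$ runs affinely over $[0,1]$. Interpolate $(W,\psi)$ linearly on the other intervals.

Then $W$ is $1$-Lipschitz in $s$, $|W|\le\frac12$ and $\|\psi\|\le\frac14$. So $F$ is $\gamma$-Lipschitz in $s$ and preserves $B$. It is $L_0$-Lipschitz in $a$, with $L_0=8m+12$. The output is $g(s)=\frac12+[\varphi(s)]_r/L_0$.

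**Step 3: the controls.** On the slab $|\varphi|\le\frac12$, a load is the affine map $s\mapsto As+\psi$, where $Ae=\gamma e$ and $Ae_i=\frac\gamma2e_i$ for $i<m$. These eigenvalues lie in $[\frac14,1]$, and the coordinate forms of the basis $(e_i)$ have norm at most $C$.

Hence, if $c_0$ is small enough, the following holds for all $\sigma,\sigma'\in c_0B$. There are parameters for the successive loads $1,\dots,m$ that send
$$\sigma+ve\ \longmapsto\ \sigma'+\gamma^mve\qquad\text{simultaneously for all }|v|\le r/4 .$$
Each of these loads starts inside the slab, because $e_m$ is loaded last. We call this *steering* from $\sigma$ to $\sigma'$.

Block $j$ consists of $n$ identical cycles followed by a reset, so $b=(2m+1)n+1$. A cycle steers from $0$ to $u_j$, reads with parameter $x_j$, and steers from $\frac\gamma2u_j$ to $0$. These controls do not depend on $\xi$. The read acts as
$$u_j+ve\ \longmapsto\ \tfrac\gamma2u_j+\gamma(v+\xi_j\delta/4)\,e,$$
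so a full cycle sends $ve$ to $\gamma^{m+1}(\gamma^mv+\xi_j\delta/4)\,e$.

Start from $0$ and use $\gamma^n\ge\frac14$. By induction, the state after $i\le n$ cycles is $\xi_jv_ie$, with
$$4^{-(2m+1)}\,\frac{i\delta}4\le v_i\le\frac{i\delta}4\le\frac r4 .$$
In particular, the condition $|v|\le r/4$ holds throughout the block. The reset then returns the state to $0$.

Thus the predictions in block $j$ depend on $\xi$ only through $\xi_j$. They can be written as $\frac12+\mu_t+\xi_jw_t$, with $|\mu_t|+|w_t|\le r/L_0\le r/8$. At the step following cycle $i$, we have $w_t=v_i/L_0$, which is at least $cr$ when $i\ge n/2$. Hence $\sum w_t^2\ge cnr^2$ on each block.

### Part (b)

Take any $\varphi,e$ with $\|\varphi\|_*=\|e\|=\varphi(e)=1$. Let $F(s,a)=f(\varphi(s),a)\,e$, where $f$ interpolates linearly in $a$ between
$$f(v,\tfrac14)=[4^{1/n}v]_1\qquad\text{and}\qquad f(v,\tfrac12)=\big[\,|v|-\tfrac34\,\big]_1 .$$
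Since $4^{1/n}\le2^\lambda\le1+\lambda$, this update is $(1+\lambda)$-Lipschitz in $s$. It takes values in $B$ and is $8$-Lipschitz in $a$.

A block uses the control $\frac14$ for $n$ steps and then the control $\frac12$ once. It maps each of the two intervals $\pm[\frac18,\frac14]$ onto $[-\frac14,\frac14]$, which contains both. By backward induction, for every $\xi$ some initial state makes block $j$ start in $\xi_j[\frac18,\frac14]\,e$ for all $j\le N$.

The output $g(s)=\frac12+\frac r8[\varphi(s)]_{1/8}$ is $\frac18$-Lipschitz and equals $\frac12+\xi_jr/64$ throughout block $j$. This is the required pattern. ∎

## C Proof of the lower bound in Theorem 2

Let $A\ge2$ be an integer and $k=A^2$. Take $A$ equally spaced symbols in $[\frac14,\frac12]$, including both endpoints.

**Step 1: a sequence with distant windows.** Draw $a_{1-k},\dots,a_T$ independently and uniformly among the symbols. For $t<t'$, the $k$ events $\{a_{t-i}=a_{t'-i}\}$, $1\le i\le k$, are independent and have probability $1/A$. Indeed, taken in chronological order, each of them involves a new symbol.

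Two windows of length $k$ therefore agree in at least $k/2$ places with probability at most $2^kA^{-k/2}$. For large $T$, we can choose $A$ so that
$$T^22^kA^{-k/2}<1\qquad\text{and}\qquad k\le C\log T/\log\log T .$$
By the union bound, we can fix a sequence in which any two of the windows $a_{t-k}^{t-1}$, $1\le t\le T$, differ in at least $k/2$ places.

**Step 2: the predictors.** Let $\psi$ send the $i$-th symbol to $1/(8A)$ times the $i$-th basis vector of $\mathbb R^A$, and interpolate linearly. This map is $1$-Lipschitz. Put $\gamma^2=1-1/k$.

The states are the pairs $(u,v)\in(\mathbb R^A)^k\times\mathbb R$ with $\|u\|\le\frac18$ and $|v|\le\frac18$. With $a=\max(\frac14,|y-\frac12|)$, the update and the output are
$$u'=(\psi(a),\gamma u^{(1)},\dots,\gamma u^{(k-1)}),\qquad v'=W(u),\qquad g(u,v)=\tfrac12+v,$$
where $W$ is $k^{-1/2}$-Lipschitz and bounded by $\frac18$. The state set is invariant. The update is nonexpansive because $\gamma^2+1/k=1$. So these predictors belong to $\mathcal H(1)$.

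Initialize $u_1$ by feeding $a_{1-k},\dots,a_0$. On any sequence with $|y_t-\frac12|=a_t$, distinct times $t,t'\le T$ satisfy
$$\|u_t-u_{t'}\|^2\ge\frac k2\cdot\gamma^{2k}\cdot\frac2{64k}\ge\frac1{256}.$$
Let $z=1/(32\sqrt k)$. By McShane's extension, the values $W(u_t)=\pm z$ can be prescribed freely, and so can $v_1=\pm z$. Every sequence of predictions $\frac12\pm z$ is thus realized in $\mathcal H(1)$.

**Step 3: the regret.** Let $y_t=\frac12+\zeta_ta_t$, with independent uniform signs $\zeta_t$. The predictor that outputs $\frac12+\zeta_tz$ has absolute loss $a_t-z$ and square loss $(a_t-z)^2\le a_t^2-z/4$. Any strategy has expected losses at least $a_t$ and $a_t^2$, respectively. In both cases the expected regret is at least
$$Tz/4\ge cT\sqrt{\log\log T/\log T}.\qquad∎$$
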